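# The assignment and minimum mean cycle problems in $n^{1/3+\delta}$ passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks on $n$ nodes whose arcs can be read only in sequential passes, with a memory of $n\,\mathrm{polylog}\,n$ words. For every fixed $\delta>0$ we give randomized algorithms that, with high probability, solve the assignment problem and the minimum mean cycle problem exactly in $O(n^{1/3+\delta}\log(nC))$ passes. The costs are integers of absolute value at most $C$, with $\log C$ polynomial in $n$, and the polylogarithmic factor in the memory depends on $\delta$. The published bounds for exact bipartite matching in this memory are about $\sqrt m$ passes for $m$ weighted arcs, and $n^{3/4+o(1)}$ passes without weights. The exponent $1/3$ is that of the best published algorithm for finding a single directed path. The main tool is an auction that lets small groups of nodes adjust their prices independently, and pays only an additive charge for coupling the groups.

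*Key words:* Assignment problem, bipartite matching, minimum mean cycle, auction algorithm, scaling, semi-streaming algorithms.

## 1. Introduction

An instance of the *assignment problem* has a set $N_1$ of persons, an equally large set $N_2$ of jobs, and arcs $(i,j)\in N_1\times N_2$ with integer costs $|c_{ij}|\le C$. We seek a perfect matching of least cost. In the *minimum mean cycle problem* we are given a directed network with such costs, and seek a cycle of least average arc cost. We write $n$ for the number of nodes and $m$ for the number of arcs.

Orlin and Ahuja (1992) solved both problems in $O(\sqrt n\,m\log(nC))$ time, matching the assignment bound of Gabow and Tarjan (1989). Each of their scaling phases runs an auction until about $\sqrt n$ persons are left, and then assigns these by shortest paths. In both parts the work amounts to about $\sqrt n$ scans of the arc list. They also anticipated that $\sqrt n$ bidding cycles would assign almost everybody. This paper asks how many scans the problem really needs.

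The question has content only if the arcs cannot be stored. We use the *semi-streaming* model of Feigenbaum et al. (2005). The arcs are listed in a fixed, arbitrary order, and a *pass* reads the list once. The memory holds $\tilde O(n)$ words of $O(\log(nC))$ bits, where $\tilde O$ hides powers of $\log n$.

In this model Liu, Song and Zhang (2020) solved the weighted problem in $\tilde O(\sqrt m)$ passes. Assadi et al. (2022) found a maximum cardinality matching in $n^{3/4+o(1)}$ passes. Their algorithm is again a hybrid: an approximation in $\tilde O(1/\varepsilon)$ passes is followed by $\varepsilon n$ path searches, using the method of Jambulapati, Liu and Sidford (2019). Hoppenworth et al. (2026) recently reduced reachability and shortest paths to $n^{1/3+o(1)}$ passes, which would bring this hybrid to $n^{2/3+o(1)}$. Van den Brand, Song and Weng (2026) reach $\tilde O(\sqrt n)$ passes for minimum cost flow, but with memory $\tilde O(n^{3/2})$. Guruswami and Onak (2016) proved that $\Omega(\log n/\log\log n)$ passes are necessary.

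We show that $O(n^{1/3+\delta}\log(nC))$ passes suffice for both problems, for every fixed $\delta>0$. The algorithms are randomized and succeed with high probability, and we assume $\log C\le n^{O(1)}$. Thus $\sqrt n$ scans are not needed, and all $n/2$ augmentations together cost about as many passes as one is known to cost. We make no attempt to minimize the computation done between arcs.

The algorithm has two ingredients. The first is an auction for a network whose nodes are divided into *windows* of size at most $g$. It tolerates a price error $\tau$ on arcs between windows, and takes about $1/\tau+\sqrt g$ passes. The two terms add because the memory is lent, in each round, to the windows whose prices move most. The second ingredient adds shortcuts and chooses windows so that any flow can be rerouted with about $n/g$ changes of window per path. We can then take $1/\tau\approx n/g$, and the choice $g=n^{2/3}$ balances the two terms.

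Several of the ideas have precedents.

- Our barrier plays the part of the barriers of Vaidya (1996) and Lee and Sidford (2014). Its random thresholds are a form of the constraint sampling of Clarkson (1995). Storing the nearest neighbors of each node goes back to Spencer (1997).
- The windows are coupled by Peaceman–Rachford splitting (Lions and Mercier, 1979), written in the wave variables of Niemeyer and Slotine (1991).
- Ordering a network and shortcutting its well-linked sets follows Bernstein et al. (2024, 2025). We shrink separators as in Robertson and Seymour (1995), use the cut-matching game (Khandekar, Rao and Vazirani, 2009; Louis, 2010), and build the shortcuts in stages as in Fineman (2018).
- The dual step combines length doubling (Garg and Könemann, 2007) with a passage from approximate distances to potentials in the spirit of Rozhoň et al. (2023).
- The minimum mean cycle algorithm adapts the approximate binary search of Zemel (1987) and Orlin and Ahuja (1992).

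## 2. Approximate optimality and a barrier

Given node potentials $\pi$, put $\bar c_{ij}=c_{ij}-\pi_i-\pi_j$. We call $\pi$ *feasible* if $\bar c\ge0$. Its *gap* is the optimum cost minus $\sum_v\pi_v$. An assignment $M$ is *$G$-optimal* if $\bar c(M)\le G$ for a feasible $\pi$. The gap of $\pi$ is then at most $G$, and $M$ is optimum if $G<1$.

Throughout, $\delta$ is a small constant and $n$ is large. Hidden constants, including exponents of $\log n$, may depend on $\delta$. Each random event we rely on fails with probability $n^{-c}$ for any desired constant $c$, and we ignore these failures. Among parallel arcs only the best is kept.

The auction works on the following subproblem. A bipartite graph has $n'=\tilde O(n)$ nodes, arc values $w_{ij}\le1$, and positive integer node capacities $b_v\le n^{O(1)}$. A *matching* may use arcs repeatedly, and may meet node $v$ at most $b_v$ times. The dual problem minimizes $\langle b,y\rangle$ over prices $y\in[0,1]^{n'}$ whose *slacks* $s_{ij}=y_i+y_j-w_{ij}$ are nonnegative. The nodes are partitioned into windows of size at most $g$. An arc is *local* if both ends lie in one window, and *crossing* otherwise.

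### Random thresholds

Our constraints will have the form $u_e\le\xi_e$, where $e$ ranges over at most $n^3$ indices. Let $\beta=\lceil3\log_2n\rceil$. The thresholds $\xi_e\in\{1,\dots,\beta\}$ are random, with $\Pr[\xi_e\le j]=2^{j-\beta}$. They are $\tilde O(n')$-wise independent, so their seed fits in memory, and each auction draws new ones.

**Lemma 1.** *Let $q\ge\log^2n$ be even, let the thresholds be $q$-wise independent, and fix a family of at most $2^{q/2}$ functions $u$. With high probability, every member satisfying $u_e\le\xi_e+3$ for all $e$ has $u_e\ge\xi_e-3$ for only $O(\beta q)$ indices $e$.*

**Proof.** A sum $Y$ of $q$-wise independent indicators with mean $\mu$ satisfies $\Pr[|Y-\mu|\ge a]\le8((q\mu+q^2)/a^2)^{q/2}$ (Bellare and Rompel, 1994). So $|Y-\mu|\le\mu/2+8q$ except with probability $8\cdot2^{-q}$. We may assume this, for every member $u$, of all the counts
$$Y_{j,i}=|\{e:u_e\ge j-3,\ \xi_e\le i\}|.$$
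If $j\ge8$, the hypothesis gives $Y_{j,j-7}=0$. Its mean is then at most $16q$, so the mean of $Y_{j,j}$ is $O(q)$. If $j\le7$, the mean of $Y_{j,j}$ is $O(1)$. Hence $Y_{j,j}=O(q)$ for every $j$, and we sum over $j$. □

### States of a window

The *scales* are $R=\{1/2,1/4,\dots,r_0\}$, where $r_0=n^{-O(1)}$ is chosen later. A *state* $Z$ of a window $U$ consists of prices $y\in[0,1]^U$ and, for each $r\in R$, a positive semidefinite $U\times U$ matrix $X^r$ with unit diagonal. Put $\lambda=100\beta$ and $\psi(a)=4-(2-a)_+^2$. The function $\psi$ is concave and nondecreasing, satisfies $\psi(a)\le4a$, and is 6-Lipschitz on $[-1,\infty)$. A state is *feasible* if
$$u_{ijr}:=\lambda\bigl(1-X^r_{ij}-\psi(s_{ij}/r)\bigr)\le\xi_{ijr}\tag{1}$$
for every local arc $(i,j)$ of $U$ and every scale $r$. These constraints are convex, and the one for $r_0$ implies $s_{ij}\ge-r_0/400$. The *barrier* is
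$$\Phi(Z)=\sum_{r\in R}\operatorname{tr}(X^r\ln X^r).$$
It is nonnegative and strongly convex in the matrices. Its sum over all windows is at most $W=2|R|n'\ln n$. It pushes the matrices toward the identity, while (1) forces the ends of an arc with small slack to be correlated.

A constraint is *nearly tight* if $u_e\ge\xi_e-1$. When we store the nearly tight constraints, we allow others with $u_e\ge\xi_e-2$ to be included, so an approximate test suffices.

**Observation 1.** At any feasible state, $\tilde O(|U|)$ constraints are stored in this way.

To see this, round $y$ to precision $r_0/(100\lambda)$. Replace the rows of each $\sqrt{X^r}$ by rounded vectors of dimension $O(\lambda^2\log n)$ with nearly the same inner products (Johnson and Lindenstrauss, 1984). This describes $u$ to within 1 by $\tilde O(|U|)$ bits, and Lemma 1 applies. The bound holds for all feasible states at once, however they were chosen.

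Consider two states $Z,Z'$. Put $d_v=y'_v-y_v$ for a person and $d_v=y_v-y'_v$ for a job, so that $s_{ij}$ changes by $d_i-d_j$. Let $\rho_r(u,v)=\min(1,|d_u-d_v|/r)$. The *movement* $m_v\ge0$ of node $v$ is given by
$$m_v^2=\sum_{r\in R}\sum_{u\in U}\bigl(\sqrt{X^r}\bigr)_{vu}^2\,\rho_r(u,v)^2,$$
where the matrices are those of $Z$.

**Lemma 2.** *There is a state $\bar Z$ with prices $(y+y')/2$ that satisfies every constraint (1) satisfied by both $Z$ and $Z'$, and has*
$$\Phi(\bar Z)\le\tfrac12\bigl(\Phi(Z)+\Phi(Z')\bigr)-\tfrac16\sum_vm_v^2 .$$

**Proof.** Fix $r$ and drop it from the notation. Let $A$ be $X$ or $X'$ with equal probability, conjugated by $\operatorname{diag}(e^{\mathrm i\gamma d_v/r})$, where $\gamma$ is an independent normal variable with mean 0 and variance $1/2$. Take $\bar X=\mathbb EA$. Its entries are $\frac12(X_{uv}+X'_{uv})K_{uv}$, where $K_{uv}=\exp(-(d_u-d_v)^2/4r^2)$.

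Consider an arc $(i,j)$. Let $a,a'$ be its slacks divided by $r$, and let $\bar a$ be their mean. If $\psi(\bar a)\ge2$, the constraint holds trivially. Otherwise $2-\bar a>\sqrt2$, and so
$$\psi(\bar a)-\tfrac12(\psi(a)+\psi(a'))\ge\min\{(a-a')^2/4,\,2\}\ge1-K_{ij}.$$
This gain pays for the factor $K_{ij}$, so the constraint holds at $\bar Z$.

The scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, applied to the spectral decompositions, gives $\operatorname{tr}A(\ln A-\ln\bar X)\ge\|\sqrt A-\sqrt{\bar X}\|_F^2$. Take expectations. The average of the two barrier terms then exceeds $\operatorname{tr}\bar X\ln\bar X$ by at least the sum of the variances of the entries of $\sqrt A$. With $Y=\sqrt X$ and $Y'=\sqrt{X'}$, the variance of entry $(u,v)$ is at least
$$\tfrac12(Y_{uv}^2+Y_{uv}'^2)(1-K_{uv}^2)\ge\tfrac16Y_{uv}^2\,\rho(u,v)^2.\qquad□$$

The next lemma shows what extra memory buys. Put $\eta=1/(40000\lambda)$.

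**Lemma 3.** *Let $Z$ be feasible and let $\sigma\ge1$ be an integer. Take the constraints nearly tight at $Z$, and all constraints of the $200\sigma$ local arcs of least slack at each node. If $Z'$ satisfies these and $\sum_vm_v^2\le7\sigma$, then $(1-\eta)Z+\eta Z'$ is feasible.*

**Proof.** Let $(i,j)$ be a local arc with slack $s$ at $Z$, and put $\bar s=\max(s,r_0)$. We claim that its slack falls by at most $1600\bar s$ from $Z$ to $Z'$. For a selected arc the fall is at most $2\bar s$. If $400\bar s>1/2$, the claim is trivial.

In the remaining case, $i$ and $j$ each have $200\sigma$ selected arcs of slack at most $s$. At most $175\sigma$ nodes have $m_v>1/5$. So there are selected arcs $(i,j')$ and $(i',j)$ with $m_{i'},m_{j'}\le1/5$. Let $r\le800\bar s$ be the least scale that is at least $400\bar s$. By (1), each of the three arcs $(i,j')$, $(i,j)$, $(i',j)$ has correlation at least $1-1/50$ in $X^r$. The rows of $Y=\sqrt{X^r}$ are unit vectors, so the triangle inequality gives $X^r_{i'j'}\ge1/2$. Hence
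$$\tfrac12\rho_r(i',j')\le\sum_u|Y_{i'u}Y_{j'u}|\bigl(\rho_r(i',u)+\rho_r(j',u)\bigr)\le m_{i'}+m_{j'}\le\tfrac25,$$
and so $|d_{i'}-d_{j'}|<r$. The claim follows from
$$d_i-d_j=(d_i-d_{j'})+(d_{i'}-d_j)-(d_{i'}-d_{j'})\ge-804\bar s.$$

Now move a fraction $\eta$ toward $Z'$, and take any scale $r$. If $s\ge4r$, then $\psi$ stays equal to 4. Otherwise $\bar s\le4r$, and $\psi$ falls by at most $38400\eta$. Thus $u_{ijr}$ rises by at most 1, which preserves the constraints that were not nearly tight. The others hold by convexity. □

## 3. The assignment algorithm

We may assume that an assignment exists. Otherwise we add the missing pairs as implicit arcs of prohibitive cost $O(nC)$. The outer loop is a scaling algorithm.

```
algorithm assignment;
begin
  choose feasible constant potentials π and a bound G = O(nC) on their gap;
  repeat
    improve-approximation(π, G, M);
    G := G/2;
  until G < 1;
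  M is an optimum assignment;
end;
```

The procedure *improve-approximation* starts from potentials of gap at most $G$ and produces a $G/2$-optimal assignment. We build it from the bottom up.

A state is never written out. It is held as the minimizer of a stored convex program, or as a convex combination of $\tilde O(1)$ such minimizers. The vectors and constants that enter a program are rounded to multiples of $n^{-c}$, with $c$ chosen after all other parameters. Every objective is strongly convex with polynomially bounded parameters. Rounding therefore perturbs the relations below by an arbitrarily small inverse polynomial, and we omit these terms.

### 3.1. Procedure window-update

Let $P$ be a diagonal matrix with entries at least 1, let $\nu,\Gamma>0$, and put
$$q(\Delta)=\tfrac12\langle P\Delta,\Delta\rangle+q_1(\Delta),\qquad q_1(\Delta)=\tfrac\Gamma2\sum_v(|\Delta_v|-\nu)_+^2.$$
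Suppose that the state of a window, with prices $y^0$, minimizes $\Phi+\langle p,y\rangle$ over the feasible states. Given $p'$, an *update* moves it to the feasible minimizer of $\Phi+\langle p+p',y\rangle+q(y-y^0)$. If the prices change by $\Delta$, the *energy* of the update is $D_U=-\langle p'+P\Delta,\Delta\rangle$. All data are polynomially bounded.

**Lemma 4.** *Each $D_U$ is nonnegative. With $D=\sum_UD_U$, all windows can be updated in $\tilde O(1+\sqrt{gD/n'})$ passes and memory $\tilde O(n')$. Afterward each state is held as the minimizer of a program with $\tilde O(|U|)$ constraints, which include all the tight ones.*

**Proof.** First consider one window, with memory $\tilde O(\sigma|U|)$. For $\theta\in[0,1]$ let $Z(\theta)$ be the feasible minimizer of
$$F_\theta=\Phi+\langle p+\theta p',y\rangle+q(y-y^0).$$
Put $\gamma(\theta)=\theta p'+P(y(\theta)-y^0)$. By first-order optimality, $Z(\theta)$ also minimizes
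$$B_\theta=\Phi+q_1(y-y^0)+\langle p+\gamma(\theta),y\rangle+\text{const},$$
where the constant makes the minimum zero. This remains true if only the constraints tight at $Z(\theta)$ are imposed. For $\theta<\theta'$ define
$$e(\theta,\theta')=B_\theta(Z(\theta'))+B_{\theta'}(Z(\theta))=-\langle\gamma(\theta')-\gamma(\theta),\,y(\theta')-y(\theta)\rangle\ge0.$$
Partition $[0,1]$ into intervals of lengths $\theta_i$, with price changes $\Delta_i$ and values $e_i$. By the Cauchy–Schwarz inequality,
$$\sum_i\frac{e_i}{\theta_i}=-\langle p',\Delta\rangle-\sum_i\frac{\langle P\Delta_i,\Delta_i\rangle}{\theta_i}\le D_U.\tag{2}$$
In particular $D_U\ge0$. We try to cross an interval as follows.

```
procedure attempt(θ, θ');
begin
  Z := Z(θ);  𝒞 := ∅;
  repeat O(λ log n) times
  begin
    in one pass, add to 𝒞 the constraints listed in Lemma 3 for Z and σ;
    Z' := the minimizer of F_θ' subject to 𝒞 and B_θ ≤ σ;
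    Z := (1 − η)Z + ηZ';
  end;
  if B_θ(Z) ≤ 3σ/4 then accept else reject;
end;
```

The set $\mathcal C$ contains the constraints tight at $Z(\theta)$, so $B_\theta\ge0$ on all states that satisfy $\mathcal C$. Both $Z$ and $Z'$ have $B_\theta\le\sigma$. Lemma 2 then gives $\sum_vm_v^2\le6\sigma$, and Lemma 3 shows that $Z$ stays feasible.

Let $Z^*$ minimize $F_{\theta'}$ over the feasible states with $B_\theta\le\sigma$. Since $F_{\theta'}(Z')\le F_{\theta'}(Z^*)$, each round multiplies $F_{\theta'}(Z)-F_{\theta'}(Z^*)$ by at most $1-\eta$. So $Z$ ends within an arbitrarily small inverse polynomial of $Z^*$.

If we accept, then $B_\theta(Z^*)<\sigma$, and hence $Z^*=Z(\theta')$. One more pass stores the constraints nearly tight at $Z$. These include all that are tight at $Z(\theta')$, so they define a program whose minimizer is $Z(\theta')$. If $e(\theta,\theta')\le\sigma/2$, we do accept.

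Start with $[0,1]$. Bisect each rejected interval, and attempt its halves from left to right. By (2), at most $\min(2^d,\,2D_U/(\sigma2^d))$ intervals of length $2^{-d}$ are rejected. Only $O(\log n)$ intervals are pending at any time. So, from any point of this process, memory level $\sigma$ finishes the window within $O(\log n+\sqrt{D_U/\sigma})$ further attempts.

Now run all windows in the same passes. When $k$ windows are unfinished, give each $\sigma=\lceil n'/(kg)\rceil$. This uses memory $\tilde O(n')$. At least half of them have $D_U\le2D/k$, and these finish within $O(\log n+\sqrt{gD/n'})$ attempts. We recompute $\sigma$ whenever $k$ has halved. □

### 3.2. Procedure auction

The auction receives the value $V\ge0$ of some matching of local arcs, a target $k\in[1,\|b\|_1]$, and tolerances $\varepsilon,\tau\in[n^{-O(1)},1]$. It keeps two price vectors. The vector $y$ belongs to the windows. The vector $z$ lies in
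$$Q=\{z:\ z_i+z_j-w_{ij}\ge-\tau/4-4\nu\xi_{ij}\text{ for every crossing arc }(i,j)\}.$$
The two are tied together by forces $f$ and $h$, which they adjust through a shared vector $\omega$.

The parameters are as follows. Take $r_0\le\varepsilon/(2\|b\|_1)$, and $\nu=\tau/(c\log n)$ for a large constant $c$. Let $L=O(\log n)$ be the least integer with $(2^L-1)/\|b\|_1\ge8W/(\varepsilon k)$. Put
$$K=\lceil1000L/(\varepsilon\nu)\rceil,\qquad t_j=(2^{j/K}-1)/\|b\|_1,\qquad\Theta=k\,t_{KL}.$$
Then $8W/\varepsilon\le\Theta=O(W/\varepsilon)$. The constant $\Gamma$ in $q$ is a large polynomial in $n$.

```
procedure auction;
begin
  y := 1;  z := 1;  every X^r := I;  f := 0;  h := 0;  ω := 0;  P := I/ν;
  for j := 1 to KL do
  begin
    (a) update all windows, with p = t_{j−1} b + f and p' = (t_j − t_{j−1}) b + Pω;
        let Δ be the change in y;   f := f + Pω + ∇q(Δ);   ω := ω + 2Δ;
    (b) let Δ' minimize q(Δ') − ⟨h + Pω, Δ'⟩ subject to z + Δ' ∈ Q;
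        z := z + Δ';   h := h + Pω − ∇q(Δ');   ω := ω − 2Δ';
    (c) for each v with |ω_v| > ν do begin ω_v := 0;  P_v := 2P_v end;
    (d) x := a best matching among the arcs of the stored constraints;
        if the value of x is at least V + k then stop;
  end;
  y := min(1, y + r_0);
end;
```

**Observation 2.** After iteration $j$, the states minimize $\Phi+\langle t_jb+f,y\rangle$, and $z$ maximizes $\langle h,z\rangle$ over $Q$. Both statements remain true if only the tight constraints are imposed.

This holds initially, and first-order optimality preserves it.

**Lemma 5.** *The auction takes $\tilde O(1/(\varepsilon\tau)+\sqrt{g/\varepsilon})$ passes and memory $\tilde O(n')$. Either it returns a matching $x$ of value at least $V+k$, or it returns $x$ and $y\in[0,1]^{n'}$ such that*
$$s_{ij}\ge0\text{ on local arcs},\qquad s_{ij}\ge-\tau\text{ on crossing arcs},\qquad\langle b,y\rangle\le w(x)+\varepsilon k.$$

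**Proof.** *Energy.* Let $E=\frac14\langle P\omega,\omega\rangle$, and let $D_j$ be the total energy of the updates in iteration $j$. Step (a) raises $E$ by
$$\langle P(\omega+\Delta),\Delta\rangle=-(t_j-t_{j-1})\langle b,\Delta\rangle-D_j.$$
Comparing Observation 2 before and after step (a) gives $D_j\ge\langle\nabla q_1(\Delta),\Delta\rangle\ge\nu\|\nabla q_1(\Delta)\|_1$. The same comparison for step (b) shows that this step lowers $E$ by
$$\langle P(\omega-\Delta'),\Delta'\rangle\ge\nu\|\nabla q_1(\Delta')\|_1.$$
A doubling in step (c) lowers $E$ by at least $\nu^2/4$ times the increase in $P_v$.

Let $\Pi_j=-\sum_{i\le j}(t_i-t_{i-1})\langle b,\Delta_i\rangle$, where $\Delta_i$ is the change in $y$ in iteration $i$. After iteration $j$ we have
$$E+\sum_{i\le j}D_i+\nu\sum_{i\le j}\|\nabla q_1(\Delta_i')\|_1+\frac{\nu^2}4\Bigl(\operatorname{tr}P-\frac{n'}\nu\Bigr)\le\Pi_j.\tag{3}$$

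*The two price vectors agree.* Trivially $\Pi_j\le t_j\|b\|_1$. So $E$ and $P$ are polynomially bounded, independently of $\Gamma$, and each $P_v$ doubles $O(\log n)$ times. Compare the minimizers in (a) and (b) with the zero move, using Observation 2. This shows that $q_1(\Delta)$ and $q_1(\Delta')$ are at most $2E+t_j\|b\|_1$, with $E$ taken before the step. For large $\Gamma$ we get $\|\Delta\|_\infty,\|\Delta'\|_\infty\le2\nu$. Hence $|\omega_v|\le9\nu$ on entering step (c).

Steps (a) and (b) together preserve $y-z-\omega/2$. A doubling changes one coordinate of this vector by at most $4.5\nu$. For large $c$ we therefore have $\|y-z\|_\infty\le\tau/8$, and also $4\nu\beta\le\tau/4$. This gives the bound on crossing arcs. The bound on local arcs follows from (1) and the last line of the procedure.

Step (b) needs one pass. Since $\|\Delta'\|_\infty\le2\nu$, it suffices to impose this bound and the constraints of $Q$ that are within $4\nu$ of being tight. There are $\tilde O(n')$ of these, by Lemma 1 applied to $z$ rounded to multiples of $\nu$.

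*The two forces agree.* Steps (a) and (b) together change $f-h+P\omega/2$ by $\nabla q_1(\Delta)+\nabla q_1(\Delta')$. A doubling changes one coordinate by at most $4.5\nu$ times the increase in $P_v$. Let $\Pi$ be the largest $\Pi_j$ in the run. Then (3) gives
$$\|f-h\|_1\le n'/2+20\Pi/\nu.\tag{4}$$

*Near-optimality.* Let $y^*\in[0,1]^{n'}$ be an optimum dual solution for the arcs used in step (d), so that $\langle b,y^*\rangle=w(x)$. The prices $y^*$, with all-ones matrices, satisfy the tight constraints of the windows. The vector $y^*+z-y$ satisfies the tight constraints of $Q$. By Observation 2,
$$\langle t_jb+f,\,y-y^*\rangle\le W\qquad\text{and}\qquad\langle h,\,y^*-y\rangle\le0.$$
Adding these gives
$$t_j\bigl(\langle b,y\rangle-w(x)\bigr)\le W+\|f-h\|_1.\tag{5}$$

*The bound on $\Pi$.* Let $G_i=\langle b,y\rangle-V+r_0\|b\|_1$ after iteration $i$. Weak duality for the local arcs gives $G_i\ge0$. Put $a_i=2^{i/K}/\|b\|_1$. If the procedure does not stop in iteration $i$, then $w(x)<V+k$, and (4) and (5) give $a_iG_i\le3\Theta+20\Pi/\nu$. Since $2^{1/K}-1\le1/K$, summation by parts yields
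$$\Pi_j=(2^{1/K}-1)\sum_{i\le j}a_{i-1}(G_{i-1}-G_i)\le\frac1K\Bigl(a_0G_0+\frac1K\sum_{0<i<j}a_iG_i\Bigr)\le\frac{4L\Theta}K+\frac\Pi{50}.$$
Thus $\Pi\le5L\Theta/K$, and $20\Pi/\nu\le\varepsilon\Theta/10$. At $j=KL$, inequality (5) now gives $\langle b,y\rangle-w(x)\le0.35\,\varepsilon k$. The last line of the procedure adds at most $\varepsilon/2$.

*Passes.* By Lemma 4, (3) and the Cauchy–Schwarz inequality, the number of passes is
$$\sum_j\tilde O\Bigl(1+\sqrt{gD_j/n'}\Bigr)=\tilde O\Bigl(KL+\sqrt{gKL\Pi/n'}\Bigr).$$
Here $KL=\tilde O(1/(\varepsilon\tau))$ and $KL\Pi\le5L^2\Theta=\tilde O(n'/\varepsilon)$. □

**Scratch space.** The procedures need only approximations to the coordinates of a stored minimizer. These can be computed in space proportional, up to logarithmic factors, to the size of the program.

To do so, keep only the constraints $y\in[0,1]^U$, $X^r\succeq0$ and $\operatorname{tr}X^r=|U|$, and give each of the others a polynomially bounded multiplier. For fixed multipliers, the Lagrangian is minimized by a vector $y$ that the subgradient method finds, and by $X^r\propto\exp(-A^r)$. Here $A^r$ is sparse and has polynomial norm, so entries of $X^r$ can be approximated by repeated matrix–vector products. Run projected gradient ascent on the multipliers for polynomially many steps. By the regret bound of Zinkevich (2003), the average response is feasible and optimal up to any inverse polynomial.

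The inequalities can be satisfied strictly, using $y=1$ mixed with $Z(\theta)$ if necessary, and the diagonal can be restored by rescaling. Strong convexity then puts this average close to the minimizer. Any entry of it is obtained by repeating the ascent.

### 3.3. Procedure short-paths

From now on $g=n^{2/3}$. A *network* is a digraph with lengths $c_{uv}\ge0$ and node capacities $b_v$, which equal 1 unless stated otherwise. A partition into windows has *toll* $\tau$ if every crossing arc has length at least $\tau$. The sets $S$ and $T$ of sources and sinks are disjoint. We write $F(\Lambda)$ for the largest value of a fractional flow on $S$–$T$ paths of length at most $\Lambda$. It is either 0 or at least 1.

**Lemma 6.** *Given a network with toll $\tau$, and given $\Lambda\ge\tau$, $k\ge1$ and $\varepsilon$, we can find in $\tilde O(\Lambda/(\varepsilon\tau)+\sqrt{g/\varepsilon})$ passes a family $\mathcal P$ of $S$–$T$ paths of length at most $2\Lambda$ that respects the capacities. Either $|\mathcal P|\ge k$, or we also obtain numbers $0\le a_v\le a'_v\le\Lambda$, with $a=0$ on $S$ and $a'=\Lambda$ on $T$, such that*
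$$a_v\le a'_u+c_{uv}\text{ for every arc }(u,v),\qquad\sum_vb_v(a'_v-a_v)\le\Lambda(|\mathcal P|+\varepsilon k).$$
*The memory is proportional to the number of nodes, up to logarithmic factors.*

**Proof.** Give each node outside $T$ a person, and each node outside $S$ a job, with the capacity and window of that node. If a node has both, join them by an arc of value 1. These arcs form a local matching of value $V=\sum_{v\notin S\cup T}b_v$. Let $c'$ be $c$ reduced by $\tau/2$ on crossing arcs, so that $c'\ge c/2$. An arc $(u,v)$ joins person $u$ to job $v$, when both exist, and has value $1-c'_{uv}/\Lambda$. Run the auction with tolerance $\tau/(2\Lambda)$.

Decompose the network arcs of the returned matching into paths and cycles. Relative to $V$, an $S$–$T$ path of $c'$-length $\ell$ contributes at most $1-\ell/\Lambda$, and any other piece contributes at most 0. Let $\mathcal P$ consist of the $S$–$T$ paths with positive contribution. Then $w(x)\le V+|\mathcal P|$. Put $a_v=\Lambda(1-y_{\text{job }v})$ and $a'_v=\Lambda y_{\text{person }v}$ where these are defined. The assertions are now those of Lemma 5. □

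In the second case, summing along paths gives $F(\Lambda/2)\le2(|\mathcal P|+\varepsilon k)$. Take $\varepsilon=1/4$ and try every power of two for $k$. This gives the following.

**Observation 3.** In $\tilde O(\Lambda/\tau+\sqrt g)$ passes we can find at least $F(\Lambda/2)/4$ paths of length at most $2\Lambda$ that respect the capacities.

To treat longer paths, we construct windows with a larger toll. The basic step is a balanced split.

**Lemma 7.** *Let $U$ be a node set in a network with toll $\tau$, and let $h\ge\tau$. In $\tilde O(h/\tau+\sqrt g)$ passes and memory $\tilde O(|U|)$ we can split $U$ into $\tilde O(1)$ cores and an ordered list of $\tilde O(1)$ parts, each part of size at most $|U|/2$, so that:*

*(i) an arc $(u,v)$ leads from a later part to an earlier part with probability $\tilde O(c_{uv}/h)$;*

*(ii) any demand in which each node of a core sends and receives at most one unit, within that core, can be routed on stored arcs inside $U$, with congestion $\tilde O(1)$ and along walks of length at most $h\log^3n$.*

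**Proof.** We maintain cores, ordered parts, and a set $A$ of the remaining nodes. Initially $A=U$. Let $\mu=O(\log^2n)$ be the number of rounds specified below, and put $\varepsilon_0=1/(1000\mu)$. When $|A|\le32/\varepsilon_0$, we turn its nodes into singleton cores and finish. Otherwise we play a game on $N$ nodes of $A$, setting one node aside if $|A|$ is odd.

In each round we divide these nodes into two halves. We apply Lemma 6 once in each direction between the halves, in the network induced on $U$ minus the cores, with $\Lambda=h$, $k=N/2$ and $\varepsilon=\varepsilon_0/2$.

*Some call finds fewer than $(1-\varepsilon_0)N/2$ paths.* For $\theta\in[0,h)$ put
$$U_-=\{v:a'_v\le\theta\},\qquad U_0=\{v:a_v\le\theta<a'_v\},\qquad U_+=\{v:a_v>\theta\}.$$
The mean of $|U_0|$ is at most $(1-\varepsilon_0/2)N/2$. So a fraction at least $\varepsilon_0/4$ of the values $\theta$ give $|U_0|\le(1-\varepsilon_0/4)N/2$. Choose one of them uniformly. An arc $(u,v)$ then leads from $U_-$ to $U_+$ with probability at most $4c_{uv}/(\varepsilon_0h)$.

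If $|U_-|\le|U|/2$, intersect the old parts with $U_+$, append $U_-$ as the last part, and replace $A$ by $U_0\cup(A\cap U_+)$. Otherwise make $U_+$ the first part, intersect the old parts with $U_-$, and replace $A$ by $U_0\cup(A\cap U_-)$. Every new backward arc leads from $U_-$ to $U_+$. No source lies in $U_+$ and no sink lies in $U_-$. So the new $A$ has at most $(1-\varepsilon_0/8)N+1$ nodes. We then start a new game.

*Every call finds at least $(1-\varepsilon_0)N/2$ paths.* Complete the paths of round $i$, by at most $\varepsilon_0N$ fake arcs, to a permutation $\pi_i$ that exchanges the halves. Consider the walk that at time $i$ moves from $v$ to $\pi_i(v)$ with probability $1/2$.

We choose the halves as Khandekar, Rao and Vazirani do. Let the vector $x_v$ list, for each starting node, the probability of being at $v$, minus $1/N$. A round lowers $\Psi=\sum_v\|x_v\|^2$ by $\frac14\sum_v\|x_v-x_{\pi_i(v)}\|^2$. Project the vectors on a standard Gaussian vector, and split at the median. The projections have mean zero, so the squared projected differences sum to at least the sum of the squared projections, whose expectation is $\Psi$. With high probability, projection enlarges no squared difference by more than a factor $O(\log n)$. Thus $\Psi$ falls by an expected fraction $\Omega(1/\log n)$. After $\mu=O(\log^2n)$ rounds, every transition probability is at least $1/(2N)$.

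Call an ordered pair *good* if the walk goes from the first node to the second, without fake arcs, with probability at least $1/(4N)$. One walk from each node uses at most $\mu\varepsilon_0N/2$ fake arcs in expectation. So at most $N^2/500$ pairs are not good. The new core consists of the nodes that begin at most $N/4$ such pairs and end at most $N/4$. It has at least $N/2$ nodes, and we remove it from $A$.

Any two core nodes are joined by two good pairs through each of at least $N/2$ middle nodes. Spread each demand evenly over these. Each arc of each $\pi_i$ then carries at most 8 units. Every route consists of at most $2\mu$ stored paths, each of length at most $2h$. This proves (ii).

Every game shrinks $A$ by a factor $1-\Omega(\varepsilon_0)$, so there are $\tilde O(1)$ games. This proves (i) and the resource bounds. □

Put $\gamma=\delta^3/10$.

**Lemma 8.** *Let $\mathcal D$ be a network with $\tilde O(n)$ nodes and toll $\tau$, and put $\Lambda_*=n^{1/3+\delta}\tau$. In $\tilde O(n^{1/3+\delta})$ passes we can construct a network $\mathcal D'$ with toll $n^\delta\tau$, consisting of $\tilde O(1)$ copies of each node, so that:*

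*(i) every path of length $\ell$ in $\mathcal D$ has an image in $\mathcal D'$ of expected length at most $\frac12n^{2\gamma}(\ell+\Lambda_*)$, and the image visits one copy each of a subsequence of its nodes, including both ends;*

*(ii) no arc of $\mathcal D'$ is shorter than the distance in $\mathcal D$ between the originals of its ends, and a stored flow in $\mathcal D'$ maps to a flow on stored arcs of $\mathcal D$, with walks no longer and congestion larger by a factor $\tilde O(1)$.*

**Proof.** Call the whole node set a *root*. A root with at most $g$ nodes is a *leaf*. Any other root $U$ is processed once for each $h=\tau,2\tau,4\tau,\dots$ up to $2\Lambda_*$. With this $h$ we split $U$ by Lemma 7, and go on splitting every part that has more than $\max(g,|U|/n^\gamma)$ nodes. The parts that remain are new roots. Roots are nested to depth $O(1/\gamma)$, so each node lies in $\tilde O(1)$ of the sets formed. All sets at the same depth are split in the same passes.

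The network $\mathcal D'$ has one copy of $v$ for each leaf or core containing $v$. The copies from one leaf form a window, and a copy from a core is a window by itself. Add to $\mathcal D$ a *shortcut* of length $h\log^3n$ for each ordered pair in a core made with parameter $h$. Each arc or shortcut $(u,v)$ gives arcs from all copies of $u$ to all copies of $v$. Those that cross are lengthened by $n^\delta\tau$. These arcs are generated during a pass and need not be stored. Part (ii) follows from Lemma 7(ii).

For (i), cut the path into at most $1+\ell/\Lambda_*$ pieces of length at most $\Lambda_*$, joined by single arcs. Fix a piece, and let $\ell(U)$ be the length of its arcs with both ends in $U$. At each root $U$, starting from the top, select the least $h$ that is at least $\ell(U)$. This selects a tree of splits, and one copy of each node. For each core of this tree in turn, replace the stretch between the first and last visits to the core by a shortcut. Each core is now visited at most twice.

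A root $U$ accounts for $\tilde O(n^\gamma)$ cores, and has $h\le2\ell(U)+\tau$. The tree has $\tilde O(n^{1/3})$ roots that are not leaves. So the shortcuts have total length $\tilde O(n^\gamma)\Lambda_*$.

It remains to count crossing arcs. Give each split set an extra first child that holds its cores. Number the leaves and the extra children from left to right. A split set $U$ spans $\tilde O(|U|/g)$ positions. Suppose an arc of the new path moves to the left, and let $U$ be the lowest set containing both its ends. The arc either enters a core of $U$, or is a backward arc in the split of $U$. By Lemma 7(i) and the choice of $h$, the expected number of such arcs is $\tilde O(1)$ for each $U$. The expected total motion to the left is therefore $\sum_U\tilde O(|U|/g)=\tilde O(n^{1/3})$.

The motion to the right exceeds this by at most the number of positions. A crossing arc either changes position or joins two core nodes. So the piece has $\tilde O(n^{1/3})$ crossing arcs in expectation, and their tolls total $\tilde O(\Lambda_*)$. Summing over the pieces and the arcs joining them proves (i). □

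Put $\alpha=n^{\delta^2}$. The next lemma describes the procedure *short-paths*. Its input has no windows.

**Lemma 9.** *Given a network with $O(n)$ nodes and $\Lambda>0$, each of the following can be found in $\tilde O(n^{1/3+\delta})$ passes and memory $\tilde O(n)$:*

*(a) at least $F(\Lambda)/\tilde O(1)$ node-disjoint $S$–$T$ paths, each of length at most $\alpha\Lambda$;*

*(b) a set that contains every node within distance $\Lambda$ of $S$, and only nodes within distance $\alpha\Lambda$.*

**Proof.** Start with singleton windows. Lengthen every arc by $\tau_0$, equal to $\Lambda$ divided by the number of nodes. A path of length at most $\Lambda$ now has length at most $\Lambda_0=2\Lambda$. Put $\tau_j=n^{\delta j}\tau_0$ and $\Lambda_j=n^{2\gamma j}\Lambda_0$. Apply Lemma 8 as long as $\Lambda_j\ge n^{1/3+\delta}\tau_j$. This stops after $J\le2/\delta$ stages, and $\Lambda_J\le2n^{0.4\delta^2}\Lambda$. Each path of length at most $\Lambda$ has a final image of expected length at most $\Lambda_J$. With probability at least $1/2$, that length is at most $2\Lambda_J$.

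For (a), take all copies of $S$ and $T$ as sources and sinks, and fix a flow of value $F(\Lambda)$. With probability at least $1/3$, a quarter of it has images of length at most $2\Lambda_J$. Observation 3, with parameter $4\Lambda_J$, then finds at least $F(\Lambda)/16$ paths. By Lemma 8(ii), they map to a fractional flow on stored original arcs, with congestion $\tilde O(1)$ and walks of length at most $8\Lambda_J$.

Scale this flow down to unit congestion, and compute an integral minimum cost flow on the stored arcs. It has value at least $F(\Lambda)/\tilde O(1)$ and average length at most $8\Lambda_J$. (If the scaled value is below 1, take a single shortest stored path.) At least half its paths have length at most $16\Lambda_J\le\alpha\Lambda$. Repeat $O(\log n)$ times and keep the best result.

For (b), give every copy capacity $n^2$, and attach to it a new sink of capacity 1 in the same window, by an arc of length 0. Observation 3 reaches a quarter as many sinks as lie within distance $2\Lambda_J$. Delete the sinks reached, and repeat until none is reached. This takes $O(\log n)$ repetitions and finds every copy within distance $2\Lambda_J$. Every copy found is within distance $8\Lambda_J$. Take the originals of these copies, and form the union over $O(\log n)$ independent constructions. □

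### 3.4. Procedure improve-approximation

When few short paths are found, we raise the potentials.

**Lemma 10.** *There is a parameter $\kappa$ with $\alpha n^\delta\le\kappa\le n^{O(\delta)}$ for which the following holds. Suppose that Lemma 9(a) returns $k'$ paths for $\Lambda$. In $n^{1/3+O(\delta)}$ passes we can find $\ell\ge0$ and $\varphi$, with $\varphi=0$ on $S$ and $\varphi=\Lambda/\kappa$ on $T$, such that $\sum_v\ell_v\le\tilde O(k')\Lambda$ and*
$$\varphi(v)-\varphi(u)\le c_{uv}+\ell_u+\ell_v+\Lambda/n^{10}\quad\text{for every arc }(u,v).$$
*The constants in $O(\delta)$ are absolute.*

**Proof.** Put $B=\lceil n^\delta\rceil$ and $I=\lceil2/\delta\rceil$. We measure arcs by the lengths $c_{uv}+\ell_u+\ell_v$. We first choose $\ell$ so that $S$ and $T$ are more than $\Lambda'=\Lambda/\alpha^I$ apart. If $k'=0$, take $\ell=0$.

Otherwise start with $\ell_v=\Lambda/n$. At level $i=1,\dots,I$, call Lemma 9(a) $B$ times with parameter $\Lambda/\alpha^i$. After each call, double $\ell$ on the nodes of the paths found. A node is used $O(\log n)$ times in all. Let $F_i$ be the value of $F(\Lambda/\alpha^i)$ at the end of level $i$, so that $F_0\le\tilde O(k')$.

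The paths of level $i$ have length at most $\Lambda/\alpha^{i-1}$, and lengths never decrease. So there are $O(F_{i-1}\log n)$ of them. Each call finds at least $F_i/\tilde O(1)$. Hence $F_i\le\tilde O(F_{i-1})/B$, and so $F_I<1$, which means $F_I=0$. There are $\tilde O(k')$ paths altogether, and each raises $\sum_v\ell_v$ by at most $\Lambda$.

Next we build chains of node sets. The chain of order $j$ has $B^j+1$ nested sets. Each set is more than $\Lambda'_j=\Lambda'/(\alpha B)^j$ away from the complement of the next. The chain of order 0 consists of $S$ and the complement of $T$.

To refine consecutive sets $Y\subseteq Y'$, grow $Y$ by $B$ successive calls of Lemma 9(b) with parameter $\Lambda'_{j+1}$. The results stay within distance $\Lambda'_j$ of $Y$, and hence inside $Y'$. Replace the last of them by $Y'$. One call serves all consecutive pairs at once, because the layers $Y'\setminus Y$ are disjoint. In that call we keep the arcs inside the unreached part of each layer, and redirect to a common source the arcs that enter this part from the set being grown.

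Stop at order $J=\lceil11/\delta\rceil$. Let $\iota(v)$ count the sets, other than the last, that do not contain $v$. It is 0 on $S$ and $B^J$ on $T$. Suppose that an arc $(u,v)$ has $x=\iota(v)-\iota(u)\ge2$. Take the least $j$ with $x\ge2B^{J-j}$; then $j\ge1$. Two consecutive sets of order $j$ contain $u$ and not $v$. So the length of the arc exceeds
$$\Lambda'_j>x\Lambda'/(2\alpha^JB^{J+1}).$$
Put $\varphi=\iota\,\Lambda'/(2\alpha^JB^{J+1})$ and $\kappa=2\alpha^{I+J}B$. An arc with $x\le1$ has $\varphi(v)-\varphi(u)\le\Lambda/n^{10}$. □

The residual network of a partial assignment $M$ has an arc $(i,j)$ of length $\bar c_{ij}$ for each arc of the problem, and an arc $(j,i)$ of length 0 for each pair in $M$. Its sources are the unassigned persons and its sinks are the unassigned jobs.

```
procedure improve-approximation(π, G, M);
begin
  M := ∅;
  while k > 0 persons are unassigned do
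  begin
    Λ := G/(kκ);
    find k' paths in the residual network by Lemma 9(a);
    if k' ≥ k/κ² then augment M along these paths
    else begin
      find ℓ and φ by Lemma 10;
      π_i := π_i − φ(i) − ℓ_i − Λ/n^10 for every person i;
      π_j := π_j + φ(j) − ℓ_j for every job j;
    end;
  end;
end;
```

**Lemma 11.** *If $\pi$ is feasible with gap at most $G$, the procedure finds a $G/2$-optimal assignment in $n^{1/3+O(\delta)}$ passes.*

**Proof.** We take $\delta$ small enough that $\kappa\le n$. There are $O(\kappa^2\log n)$ augmenting steps. Each raises $\bar c(M)$ by at most $k'\alpha\Lambda=(\alpha G/\kappa)(k'/k)$. The fractions $k'/k$ sum to at most $1+\ln n$, so these increases total at most $G/10$.

Consider a dual step, and put $\Delta=\Lambda/\kappa$, so that $k\Delta=G/\kappa^2$. Both $\sum_v\ell_v$ and $\Lambda/n^9$ are at most $k\Delta/100$. Lemma 10, applied to the forward arcs, shows that $\pi$ stays feasible. Applied to the backward arcs, it gives
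$$\varphi(i)-\varphi(j)\le\ell_i+\ell_j+\Lambda/n^{10}\qquad\text{for }(i,j)\in M.$$
So $\bar c(M)$ rises by at most $2\sum_v\ell_v+2\Lambda/n^9\le k\Delta/25$. Since $\varphi$ is 0 on the $k$ sources and $\Delta$ on the $k$ sinks, $\sum_v\pi_v$ rises by at least $k\Delta-k\Delta/25\ge G/(2\kappa^2)$.

The gap is at most $G$, so there are at most $2\kappa^2$ dual steps. Together they raise $\bar c(M)$ by at most $G/10$. Thus $\bar c(M)\le G/5$ at the end. □

There are $O(\log(nC))$ phases. The potentials can be rounded down to multiples of $G/n^{O(1)}$, so each occupies one word. Renaming $\delta$, we obtain our first theorem.

**Theorem 1.** *Fix $\delta>0$ and suppose $\log C\le n^{O(1)}$. With high probability, the algorithm finds an optimum assignment, and feasible potentials of gap less than 1, in $O(n^{1/3+\delta}\log(nC))$ passes with $\tilde O(n)$ words of memory.* □

Adding dummy nodes and implicit arcs of cost zero gives the same bound for bipartite matchings of maximum weight or maximum cardinality.

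## 4. The minimum mean cycle problem

Let $\mu^*$ be the minimum cycle mean of a network that contains a cycle. Binary search with Theorem 1 would cost a second factor $\log(nC)$. As in Orlin and Ahuja (1992), we avoid it by solving each test only approximately and keeping the potentials.

We maintain an interval $[\mathrm{LB},\mathrm{UB}]$ containing $\mu^*$. We also maintain potentials $p$ such that $\bar c_{ij}=c_{ij}+p_i-p_j\ge\mathrm{LB}$ on every arc. Given a midpoint $\theta$ and a unit $u=(\mathrm{UB}-\mathrm{LB})/8$, define
$$d_{ij}=\min\{4n,\ \lceil(\bar c_{ij}-\theta)/u\rceil\}\ge-4.$$
The *test problem* has a person $i$ and a job $i'$ for each node $i$. It has an arc $(i,j')$ of cost $d_{ij}$ for each arc $(i,j)$, and an arc $(i,i')$ of cost 0 for each node.

**Lemma 12.** *If the test problem has a negative optimum, an optimum assignment contains a cycle of mean less than $\theta$. Otherwise, let $\pi$ be feasible potentials of gap less than 1. Then $\bar c_{ij}-u\pi_i+u\pi_j>\theta-2u$ on every arc.*

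**Proof.** An assignment of negative cost contains a cycle of negative $d$-length. This cycle has no arc with $d_{ij}=4n$. So $\bar c_{ij}-\theta\le ud_{ij}$ on each of its arcs, and its mean is less than $\theta$.

Otherwise the optimum is 0. The numbers $\pi_j+\pi_{j'}$ are nonpositive, and their sum exceeds $-1$, so each exceeds $-1$. Hence $d_{ij}\ge\pi_i+\pi_{j'}>\pi_i-\pi_j-1$. Combine this with $\bar c_{ij}-\theta>u(d_{ij}-1)$. □

```
algorithm minimum-mean-cycle;
begin
  LB := −C;  UB := C + 1;  p := 0;
  while UB − LB ≥ 1/n² do
  begin
    θ := (LB + UB)/2;  u := (UB − LB)/8;
    solve the test problem by Theorem 1;
    if its optimum is negative then record a cycle of mean less than θ and set UB := θ
    else set p_i := p_i − uπ_i for every node i and LB := θ − 2u;
  end;
  return the last cycle recorded;
end;
```

**Theorem 2.** *Fix $\delta>0$ and suppose $\log C\le n^{O(1)}$. With high probability, a minimum mean cycle is found in $O(n^{1/3+\delta}\log(nC))$ passes with $\tilde O(n)$ words of memory.*

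**Proof.** Lemma 12 preserves the invariants. Each test shortens the interval by at least a quarter, so there are $O(\log(nC))$ tests, and all numbers have $O(\log(nC))$ bits. A test has costs of size $O(n)$. By Theorem 1 with $\delta/2$, it takes $O(n^{1/3+\delta})$ passes.

Since $\mathrm{LB}\le\mu^*\le C$, the upper bound must eventually change, so some cycle is recorded. The last one has mean less than $\mathrm{UB}<\mu^*+1/n^2$. Distinct cycle means differ by at least $1/n^2$, so this cycle is optimum. □

Orlin and Ahuja ended by remarking that negative cycle detection and the minimum mean cycle problem had the same best known running time. For passes, the coincidence now extends further. Up to a factor $n^\delta\log(nC)$, the bound for these two problems and for the assignment problem equals the best published bound for directed reachability. We do not know whether assignment can be solved with an exponent below $1/3$, or whether our bound can be attained deterministically.
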